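\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\States}{\mathcal{S}}
\newcommand{\Actions}{\mathcal{A}}
\newcommand{\Values}{\mathcal{V}}
\newcommand{\Fil}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}

\title{Generalized Q-learning: A Short Convergence Proof\\ by Normalizing the Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Q-learning, introduced by Lan, Pan, Fyshe and White to analyze Maxmin Q-learning, converges with probability one in finite MDPs that are discounted or have only proper policies. The standard proof at this generality needs a weighted-norm contraction, a boundedness theorem, and an induction over shrinking error bounds. In this paper, we 1) show that all three can be dropped if the error is divided by its own running maximum; 2) prove the full theorem from one limit-superior inequality, treating both cases together and allowing unbounded rewards and random asynchronous step-sizes; and 3) derive the bias and variance formulas for Maxmin Q-learning without evaluating an integral. The only theorem we quote is that a martingale bounded in $L^2$ converges.
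\end{abstract}

\section{Introduction}

Q-learning \citep{watkins1992} learns action values by averaging targets built from its own earlier estimates. Many of its variants change only how the target is built. Maxmin Q-learning \citep{lan2020}, for example, keeps $N$ tables and takes their minimum before maximizing over actions. \citet{lan2020} prove two theorems about it. Their Theorem~1 computes the bias and variance of this estimator under uniform errors. Their Theorem~2, our main subject, gives convergence for a whole family of targets, which they call Generalized Q-learning.

Their convergence proof checks the hypotheses of a theorem of \citet{tsitsiklis1994}, and most of the work lies inside that theorem. One first shows by repeated rescaling that the iterates are bounded, and then traps them in a sequence of shrinking boxes. Without discounting, one also has to construct a weighted norm in which the Bellman operator contracts \citep[Proposition~2.2]{bertsekas1996}. The proof of \citet{jaakkola1994} likewise uses a contraction and a rescaling lemma. The weighted norm and the shrinking bounds are still used in recent work on undiscounted Q-learning \citep{chang2026}.

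Several other proofs are available in narrower settings. \citet{watkins1992} use an auxiliary MDP, the action-replay process; they assume bounded rewards and sketch the undiscounted case. \citet{regehr2021} give a detailed elementary version for discounted problems with deterministic rewards. \citet{szepesvari1999} compare the algorithm with a process whose target is frozen at the optimal values, under a contraction condition on the sampled updates. \citet{chandak2026} obtains elementary finite-time bounds for contractions in any norm, with one deterministic step-size shared by all coordinates.

Our proof is closest to those of \citet{watkins1992} and \citet{regehr2021}. From them we take the idea that the only probabilistic input should be the convergence of step-size-weighted rewards and transition frequencies. Our inequality~\eqref{eq:key} is a relative of Lemma~4 of \citet{regehr2021}, which uses an a priori bound on the iterates and is then iterated over epochs. Splitting the target at the optimal values also appears in \citet{szepesvari1999}. Rescaling by the largest past iterate is a known device for proving boundedness \citep{tsitsiklis1994,karandikar2021}.

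In this paper, we take the limit superior of the rescaled error \emph{separately at each state}. The resulting vector is finite by construction and satisfies a Bellman inequality with zero rewards. It therefore vanishes, which gives boundedness and convergence together. We have not seen this argument in earlier work. It proves Theorem~2 of \citet{lan2020} in full, with no contraction, auxiliary MDP or sequence of epochs. We also give a short counting proof of their Theorem~1, and we keep their numbering for both results.

\section{Problem Setting}\label{sec:setting}

Consider a Markov Decision Process (MDP) with finite state set $\States$, finite action set $\Actions$, transition probabilities $p_{ss'}(a)$ and discount factor $\gamma\in[0,1]$. The reward for action $a$ in state $s$ is random, with mean $\bar r_{sa}$ and finite variance. A policy is a map $\pi:\States\to\Actions$, with transition matrix $P_\pi$ and mean reward vector $\bar r_\pi$. We work in one of two cases.
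\begin{enumerate}[label=(\roman*)]
\item \emph{Discounted:} $\gamma<1$.
\item \emph{Undiscounted:} $\gamma=1$, there is an absorbing state $s_1$ in which all rewards are zero, and every policy is proper, that is, $(P_\pi^n)_{ss_1}\to1$ for all $s$.
\end{enumerate}
Let $\Values=\RR^{\States}$ in case (i), and $\Values=\{v\in\RR^\States:v_{s_1}=0\}$ in case (ii). The nonnegative matrix $B_\pi=\gamma P_\pi$ maps $\Values$ into itself, and
\begin{equation}\label{eq:transient}
B_\pi^n v\to0\qquad\text{for every policy $\pi$ and every } v\in\Values .
\end{equation}
Indeed, $|(B_\pi^nv)_s|$ is at most $\gamma^n\|v\|_\infty$ in case (i), and at most $(1-(P_\pi^n)_{ss_1})\|v\|_\infty$ in case (ii).

The value of a policy is $V^\pi=\sum_{n\ge0}B_\pi^n\bar r_\pi$. The optimal values are
\[
V^*_s=\max_\pi V^\pi_s,\qquad Q^*_{sa}=\bar r_{sa}+\gamma\sum_{s'}p_{ss'}(a)V^*_{s'} .
\]
They satisfy Bellman's equation $V^*_s=\max_aQ^*_{sa}$. This textbook fact is often proved by contraction, so Lemma~\ref{lem:bellman} derives it from \eqref{eq:transient} alone.

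\section{Understanding why Normalizing the Error Helps}

In this section, we use a small example to locate the difficulty. Discounted problems with bounded rewards allow two shortcuts: the iterates have a deterministic bound, and each sampled target is a contraction. Both fail in case (ii).

Take one action and one non-terminal state, which pays reward $1$ and then either returns to itself or terminates, each with probability $\frac12$. On a return, the Q-learning target is $1+Q$, which is not a contraction in any norm. With deterministic step-sizes $\alpha(k)$, we have $Q(t)=Q(0)+\sum_{k<t}\alpha(k)$ with probability at least $2^{-t}$. Since the sum diverges, there is no deterministic bound either.

In the long run, however, only half of the averaging weight falls on returns. This suggests that $L=\limsup_t|Q(t)-Q^*|$ satisfies $L\le L/2$. That inequality allows $L=\infty$ as well as $L=0$, which is why a boundedness theorem is usually proved first.

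Now divide the error by $m(t)=\max\{1,\max_{k\le t}|Q(k)-Q^*|\}$. The averaging argument survives, because $Q(t)$ is an average of \emph{past} targets and $m$ is nondecreasing. The new limit superior lies in $[0,1]$, so the same inequality forces it to be zero. But $m$ can increase only at a time when the normalized error equals $1$. Hence $m$ is eventually constant, and the error itself tends to zero. Appendix~\ref{app:main} carries out this argument with the matrix $B_\pi$ in place of $\frac12$.

\section{The Estimation Bias of Maxmin Q-learning}

In this section, we state the bias and variance formulas. Maxmin Q-learning keeps tables $Q^1,\dots,Q^N$ and evaluates a state $s$ by $\max_aQ^{min}_{sa}$, where $Q^{min}_{sa}=\min_iQ^i_{sa}$. Fix a state $s$ with $M$ actions. In the error model of \citet{thrun1993} and \citet{lan2020}, $Q^i_{sa}=Q^*_{sa}+e^i_{sa}$, where the $MN$ errors are independent and uniform on $(-\tau,\tau)$. The error in the target is
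\[
Z_{MN}=\gamma\big(\max_aQ^{min}_{sa}-\max_aQ^*_{sa}\big).
\]

\begin{theorem}[\citealp{lan2020}]\label{thm:bias}
In this model, suppose that $Q^*_{sa}$ does not depend on $a$.
\begin{enumerate}[label=(\roman*)]
\item We have
\[
\EE[Z_{MN}]=\gamma\tau(1-2t_{MN}),\qquad t_{MN}=\prod_{k=1}^M\frac{k}{k+1/N}.
\]
This decreases in $N$, from $\gamma\tau\frac{M-1}{M+1}$ at $N=1$ to the limit $-\gamma\tau$.
\item We have
\[
\Var[Q^{min}_{sa}]=\frac{4N\tau^2}{(N+1)^2(N+2)}.
\]
This decreases in $N$, from $\tau^2/3$ at $N=1$ to the limit $0$.
\end{enumerate}
\end{theorem}

The original proof uses densities of order statistics and a Beta integral. The proof in Appendix~\ref{app:bias} reads each factor of $t_{MN}$ as the chance that a given one of $kN+1$ random numbers is not the largest.

\section{Convergence Analysis of Generalized Q-learning}\label{sec:convergence}

In this section, we state the main theorem. Generalized Q-learning uses the $K$ most recent versions of $N$ tables. Write
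\[
Q_s(t)=\big(Q^i_{sa}(t-j)\big)_{a\in\Actions,\ 1\le i\le N,\ 0\le j<K}
\]
for the array of values held for state $s$. Starting from initial tables $Q^i(1-K),\dots,Q^i(0)$, each entry is updated by
\begin{equation}\label{eq:update}
Q^i_{sa}(t+1)=\big(1-\alpha^i_{sa}(t)\big)Q^i_{sa}(t)+\alpha^i_{sa}(t)\Big[r^i_{sa}(t)+\gamma\,G\big(Q_{f^i_{sa}(t)}(t)\big)\Big].
\end{equation}
Here $r^i_{sa}(t)$ and $f^i_{sa}(t)$ are a sampled reward and successor state, and entries that are not updated have step-size zero.\footnote{This is the update in Appendix~B of \citet{lan2020}. The formula in their main text lags by one more step. It is the special case of \eqref{eq:update} with $K+1$ versions in which $G$ ignores the newest.}

The sampling model is the usual one. There is a filtration $(\Fil_t)$ such that the step-sizes at time $t$ are $\Fil_t$-measurable and the samples at time $t$ are $\Fil_{t+1}$-measurable. On the event $\alpha^i_{sa}(t)>0$, the conditional law of $(r^i_{sa}(t),f^i_{sa}(t))$ given $\Fil_t$ is that of the reward and successor of $(s,a)$. The reward may depend on the successor, and different entries may share samples. The two assumptions are those of \citet{lan2020}.

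\begin{assumption}[The target]\label{as:G}
The function $G:\RR^{|\Actions|NK}\to\RR$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $Q^{ij}_a=q_a$ for all $a,i,j$, then $G(Q)=\max_aq_a$.
\item $|G(Q)-G(Q')|\le\|Q-Q'\|_\infty$ for all $Q,Q'$.
\end{enumerate}
\end{assumption}

\begin{assumption}[The step-sizes]\label{as:steps}
All step-sizes lie in $[0,1]$. For a deterministic constant $C$ and every $(i,s,a)$, almost surely $\sum_t\alpha^i_{sa}(t)=\infty$ and $\sum_t\alpha^i_{sa}(t)^2\le C$.
\end{assumption}

\begin{theorem}[\citealp{lan2020}]\label{thm:main}
Let Assumptions~\ref{as:G} and~\ref{as:steps} hold. Suppose that the MDP is in case (i), or that it is in case (ii) and the initial tables vanish at $s_1$. Then, with probability $1$, $Q^i_{sa}(t)\to Q^*_{sa}$ for all $i,s,a$.
\end{theorem}

\citet{lan2020} state the condition at $s_1$ for time $0$ and leave earlier tables unspecified. We read it as applying to all the initial tables, as is needed for their assertion that the entries at $s_1$ never change. This includes the convention $Q^i(t)=Q^i(0)$ for $t<0$.

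The proof is in Appendix~\ref{app:convergence}, and Table~\ref{tab:compare} compares it with the standard one. The one stochastic lemma it retains concerns scalar averages, and is proved there too.

\begin{table}[htbp]
\centering
\begin{tabular}{p{0.45\textwidth}p{0.45\textwidth}}
\toprule
Proof through \citet{tsitsiklis1994} & Proof in Appendix~\ref{app:convergence}\\
\midrule
Average noise whose variance grows with $Q$ & Average only rewards and indicators\\
Construct a weighted norm when $\gamma=1$ & Apply the definition of a proper policy\\
Prove boundedness by repeated rescaling & Use a ratio that is at most $1$ by definition\\
Induct over shrinking boxes & Take one limit superior\\
\bottomrule
\end{tabular}
\caption{The steps of the standard proof and their replacements.}\label{tab:compare}
\end{table}

Maxima, minima and averages preserve constants and are $1$-Lipschitz in the maximum norm. Assumption~\ref{as:G} therefore holds for $G(Q)=\max_a\min_iQ^i_a$, so Maxmin Q-learning converges under this sampling model. The same applies to ordinary Q-learning and to the Ensemble, Averaged and Historical Best variants treated by \citet{lan2020}.

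\section{Conclusion}

The convergence of Generalized Q-learning follows from a scalar averaging lemma and one inequality for the normalized error. Probability is needed only to show that the weighted rewards and transition frequencies converge; the rest takes place on a single sample path. The argument relies on each update having finitely many possible successors. It is thus a proof for finite MDPs, and does not replace the theorem of \citet{tsitsiklis1994} for general stochastic approximation.

\appendix

\section{The Proof of Theorem~\ref{thm:bias}}\label{app:bias}

We turn moments into probabilities by drawing extra uniform variables, a device that goes back to Bayes's billiard-table argument.

\begin{proof}
Write $e^i_{sa}=\tau(1-2U^i_a)$, so that the $U^i_a$ are independent and uniform on $(0,1)$. Put $Y_a=\max_iU^i_a$. Then
\[
Q^{min}_{sa}=Q^*_{sa}+\tau(1-2Y_a),\qquad Z_{MN}=\gamma\tau\big(1-2\min_aY_a\big).
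\]
Let $U,U'$ be two further independent uniform variables on $(0,1)$.

(i) The number $q_M=\EE[\min_aY_a]=\Pr(U<Y_a\text{ for all }a)$ is the probability that each of $M$ groups of $N$ variables has a member above $U$. For this, the largest of all $MN+1$ variables must not be $U$, which has probability $MN/(MN+1)$. Given which other variable is largest, its group meets the requirement, and the relative order of $U$ and the members of the remaining groups is still uniformly random. Hence
\[
q_M=\frac{MN}{MN+1}\,q_{M-1},\qquad q_0=1,
\]
so $q_M=t_{MN}$. Each factor increases to $1$ with $N$, and at $N=1$ the product is $1/(M+1)$.

(ii) In the same way, $\EE[Y_a]=\Pr(U<Y_a)=\frac N{N+1}$ and $\EE[Y_a^2]=\Pr(\max(U,U')<Y_a)=\frac N{N+2}$. Therefore
\[
\Var[Q^{min}_{sa}]=4\tau^2\Big(\frac N{N+2}-\frac{N^2}{(N+1)^2}\Big)=\frac{4N\tau^2}{(N+1)^2(N+2)}.
\]
This equals $\tau^2/3$ at $N=1$ and tends to $0$. Replacing $N$ by $N+1$ multiplies it by $\frac{(N+1)^3}{N(N+2)(N+3)}<1$.
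\end{proof}

\section{The Convergence Proof}\label{app:convergence}

We first prove two classical facts, and then the theorem. We use the martingale convergence theorem in the following form: a real martingale $(X_t)$ with $\sup_t\EE[X_t^2]<\infty$ converges almost surely to a finite limit \citep[Chapter~12]{williams1991}.

\subsection{Two Classical Lemmas and Their Proofs}

Fix an entry $(i,s,a)$ and abbreviate its step-sizes to $\alpha(t)$. The recursion $u(t+1)=(1-\alpha(t))u(t)+\alpha(t)y(t)$ has the solution
\begin{equation}\label{eq:unroll}
u(t)=\rho_t\,u(0)+A_t[y],\qquad A_t[y]=\sum_{0\le k<t}\lambda_{tk}\,y(k),
\end{equation}
where
\[
\rho_t=\prod_{0\le j<t}(1-\alpha(j)),\qquad \lambda_{tk}=\alpha(k)\prod_{k<j<t}(1-\alpha(j)).
\]
The weights $\lambda_{tk}$ are nonnegative and sum to $1-\rho_t$. Part (i) of the next lemma is Toeplitz's lemma. Part (ii) is the scalar Robbins--Monro theorem, proved by the tail-sum argument familiar from Kronecker's lemma.

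\begin{lemma}\label{lem:average}
Let Assumption~\ref{as:steps} hold.
\begin{enumerate}[label=(\roman*)]
\item On any path with $\sum_t\alpha(t)=\infty$, we have $\rho_t\to0$, and $A_t[y]\to c$ for every real sequence $y(t)\to c$.
\item Let $y(t)$ be $\Fil_{t+1}$-measurable. Suppose that, on the event $\alpha(t)>0$, it has conditional mean $c$ and conditional variance at most $\sigma^2$ given $\Fil_t$, for constants $c$ and $\sigma$. Then $A_t[y]\to c$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $1-\alpha\le \exp(-\alpha)$, we have $\rho_t\to0$ and $\lambda_{tk}\to0$ for each fixed $k$. Thus $\limsup_t|A_t[y]-c|\le\sup_{k\ge T}|y(k)-c|$ for every $T$.

(ii) By (i), we may subtract $c$ and assume $c=0$. The martingale $\sum_{k<t}\alpha(k)y(k)$ has second moment at most $C\sigma^2$, so it converges almost surely. Its tails $R(t)=\sum_{k\ge t}\alpha(k)y(k)$ then tend to $0$. The sequence $u(t)=A_t[y]+R(t)$ satisfies
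\[
u(t+1)=(1-\alpha(t))A_t[y]+R(t)=(1-\alpha(t))u(t)+\alpha(t)R(t).
\]
By \eqref{eq:unroll} and (i), $u(t)\to0$. Hence $A_t[y]\to0$.
\end{proof}

The second lemma is Bellman's equation, proved by policy improvement \citep{howard1960}.

\begin{lemma}\label{lem:bellman}
The series defining $V^\pi$ converges for every $\pi$, and $V^*_s=\max_aQ^*_{sa}$ for every $s$.
\end{lemma}

\begin{proof}
By \eqref{eq:transient}, $I-B_\pi$ is injective on $\Values$, hence invertible there, and $\sum_{k<n}B_\pi^k=(I-B_\pi^n)(I-B_\pi)^{-1}$ converges to its inverse. Since $\bar r_\pi\in\Values$, we get $V^\pi=(I-B_\pi)^{-1}\bar r_\pi\in\Values$.

Choose $\pi$ to maximize $\sum_sV^\pi_s$. For any policy $\mu$, put $d_\mu=\bar r_\mu+B_\mu V^\pi-V^\pi\in\Values$, so that
\[
V^\mu-V^\pi=\sum_{k\ge0}B_\mu^kd_\mu .
\]
The $s$th coordinate of $d_\mu$ depends on $\mu$ only through $\mu(s)$, so some policy $\nu$ maximizes all coordinates at once. Then $d_\nu\ge d_\pi=0$, so $V^\nu-V^\pi\ge d_\nu\ge0$, and the choice of $\pi$ forces $d_\nu=0$. Thus $d_\mu\le0$ and $V^\mu\le V^\pi$ for every $\mu$. So $V^\pi=V^*$, and $d_\nu=0$ is the required equation.
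\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
For an entry $(i,s,a)$, write $r$ and $f$ for its sequences of samples, and $A_t$ and $\rho_t$ for the quantities in \eqref{eq:unroll}. Apply Lemma~\ref{lem:average}(ii) to $r$ and to the finitely many indicators $\mathbf 1\{f=s'\}$. By linearity, almost surely, every entry satisfies
\begin{equation}\label{eq:model}
A_t[r]\to\bar r_{sa},\qquad A_t[v_f]\to\sum_{s'}p_{ss'}(a)v_{s'}\quad\text{for all }v\in\RR^\States\text{ simultaneously},
\end{equation}
where $v_f$ is the sequence $k\mapsto v_{f(k)}$. In particular, $v$ may depend on the whole sample path. Almost surely, too, all the step-size sums diverge, and in case (ii) every sample used at $s_1$ is $(0,s_1)$. Fix a path with these properties, and define
\begin{gather*}
\Delta_s(t)=\max_{a,\,i,\,0\le j<K}\big|Q^i_{sa}(t-j)-Q^*_{sa}\big|,\\
m(t)=\max\Big\{1,\max_{s,\,0\le k\le t}\Delta_s(k)\Big\},\qquad
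\ell_s=\limsup_{t\to\infty}\frac{\Delta_s(t)}{m(t)}\in[0,1].
\end{gather*}

\emph{Step 1: $\ell$ satisfies a Bellman inequality.}
Compare $Q_s(k)$ with the array in which every version of every table equals $Q^*$. Assumption~\ref{as:G} and Lemma~\ref{lem:bellman} give $|G(Q_s(k))-V^*_s|\le\Delta_s(k)$. Since $\States$ is finite, there is a nonnegative sequence $\epsilon(k)\to0$ with $\Delta_s(k)\le m(k)(\ell_s+\epsilon(k))$ for all $s$ and $k$. As $m$ is nondecreasing,
\[
|G(Q_s(k))-V^*_s|\le m(t)\big(\ell_s+\epsilon(k)\big)\qquad\text{for all $s$ and all }0\le k\le t .
\]
Solve the update \eqref{eq:update} by \eqref{eq:unroll}, and use this bound to replace each $G(Q_{f(k)}(k))$ by $V^*_{f(k)}$. Since $m(t)\ge1$, we obtain
\begin{equation}\label{eq:key}
\frac{|Q^i_{sa}(t)-Q^*_{sa}|}{m(t)}\le
\rho_t|Q^i_{sa}(0)|+\big|A_t[r+\gamma V^*_f]-Q^*_{sa}\big|+\gamma A_t[\epsilon]+\gamma A_t[\ell_f].
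\end{equation}
The first and third terms on the right tend to $0$ by Lemma~\ref{lem:average}(i). By \eqref{eq:model}, the second tends to $0$ and the fourth to $\gamma\sum_{s'}p_{ss'}(a)\ell_{s'}$. This limit also bounds $\limsup_t|Q^i_{sa}(t-j)-Q^*_{sa}|/m(t)$, because $m(t)\ge m(t-j)$. Maximizing over the finitely many $a,i,j$ gives
\[
\ell_s\le\gamma\max_a\sum_{s'}p_{ss'}(a)\,\ell_{s'}\qquad\text{for all }s.
\]

\emph{Step 2: $\ell=0$.}
In case (ii), the entries at $s_1$ start at $0$ and stay there, because $G(0)=0$. Also $Q^*_{s_1a}=0$, so $\ell_{s_1}=0$. Thus $\ell\in\Values$ in both cases. Let $\pi(s)$ attain the maximum in the last display. Since $B_\pi$ is nonnegative, \eqref{eq:transient} gives
\[
0\le\ell\le B_\pi\ell\le\dots\le B_\pi^n\ell\to0 .
\]

\emph{Step 3: the error tends to zero.}
We have $m(t)=\max\{m(t-1),\max_s\Delta_s(t)\}$, and by Step~2, $\max_s\Delta_s(t)<m(t)$ for all large $t$. So $m$ is eventually constant, and $\ell=0$ says that $\Delta_s(t)\to0$ for every $s$.
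\end{proof}

\citet{lan2020} remark that outdated information can also be allowed in the target. The proof above covers this too. If the values passed to $G$ at step $t$ date from times in $[\theta(t),t]$, where $\theta(t)\to\infty$, take the maximum defining $\Delta_s(t)$ over that interval of times. The three steps are unchanged.

\end{document}
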